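\documentclass{amsart}
\usepackage{amssymb,amsmath,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The Cost of Improving on the Truncated SVD]{The Cost of Improving on the Truncated SVD in Regularized Weighted Low-rank Approximation at Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

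\begin{abstract}
We study the Frobenius-regularized weighted low-rank approximation problem when the rank and the ratio $\kappa>1$ of the regularized weights are fixed. Solutions are measured by how much they decrease the cost from its value at zero. One truncated singular value decomposition attains the fraction $1/\kappa$ of the optimal decrease. Assuming the Exponential Time Hypothesis, we prove that guaranteeing any larger constant fraction on $n\times n$ matrices takes time $n^{\log n/(\log\log n)^{O(1)}}$, already for rank one and binary weights. We also give an algorithm that attains any constant fraction below $1$ in time $n^{O(\log n)}$. For the usual penalty on the factors, by contrast, attaining the fraction $n^{-1+\ve}$ at rank one is NP-hard.
\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

This paper concerns the following problem, which is Problem 1.2 of Xu, Yang and Wu \cite{XYW}.

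\begin{problem}[Regularized Weighted Low-Rank Approximation]\label{prob}
The input consists of:
\begin{enumerate}
\item positive integers $m$, $n$ and $k\leq\min\{m,n\}$,
\item a data matrix $A=[a_{i,j}]\in\R^{m\times n}$,
\item a matrix $W=[w_{i,j}]\in\R^{m\times n}$ of non-negative weights with sum $1$, and a number $\lambda>0$.
\end{enumerate}
Among the matrices $P=[p_{i,j}]\in\R^{m\times n}$ of rank at most $k$, minimize
\[
F(P)=\sum_{i,j}w_{i,j}(a_{i,j}-p_{i,j})^2+\lambda\|P\|_F^2 .
\]
\end{problem}

We call $\Delta=\{(i,j)\mid w_{i,j}>0\}$ the set of observed positions. The weights are binary if $w_{i,j}=1/|\Delta|$ on $\Delta$, as in matrix completion.

Xu, Yang and Wu attack Problem \ref{prob} by a stochastic gradient descent on a manifold, which they start from a truncated singular value decomposition (SVD) in their experiments. They prove that its limit points are almost surely stationary. We ask how far this can be strengthened toward global optimality, by their algorithm or by any other. Define
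\[
\Gamma(P)=F(0)-F(P),\qquad \Gamma_k=\max\{\Gamma(P)\mid\rank P\leq k\}.
\]
We say that $P$ \emph{attains the fraction} $\theta$ if $\Gamma(P)\geq\theta\,\Gamma_k$. Equivalently, $F(P)-F_*\leq(1-\theta)(F(0)-F_*)$, where $F_*$ is the optimal cost. This notion of relative accuracy is the analogue of explained variance, and it is the one used in greedy low-rank optimization (for instance, \cite{KEDGN}). The relevant parameter is
\[
\kappa=\frac{\beta}{\lambda+\min_{i,j}w_{i,j}},\qquad\text{where }\beta=\lambda+\max_{i,j}w_{i,j}.
\]
For binary weights with at least one missing entry, $\kappa=1+1/(\lambda|\Delta|)$. So fixing $\kappa$ means fixing the ratio of $\lambda$ to the weight of an observed entry.

There is an elementary baseline. Let $B=W\odot A$ be the entrywise product, $B_k$ its SVD truncated to rank $k$, and $s=\|B_k\|_F$. With $\langle X,Y\rangle=\Tr(X^TY)$, we have
\begin{equation}\label{eq-Gamma}
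\Gamma(P)=2\langle B,P\rangle-\sum_{i,j}(w_{i,j}+\lambda)p_{i,j}^2 .
\end{equation}
The Eckart-Young Theorem, applied to the multiples of $P$, gives $\langle B,P\rangle\leq s\|P\|_F$ when $\rank P\leq k$. So $\Gamma(P)\leq 2s\|P\|_F-\frac{\beta}{\kappa}\|P\|_F^2\leq\kappa s^2/\beta$, while $\Gamma(B_k/\beta)\geq s^2/\beta$. This proves the following.

\begin{lemma}\label{lemma-svd}
We have $s^2/\beta\leq\Gamma_k\leq\kappa s^2/\beta$, and the matrix $B_k/\beta$ attains the fraction $1/\kappa$.
\end{lemma}

The experiments of \cite{XYW} have $|\Delta|=278338$ and $\lambda=10^{-2},10^{-4},10^{-6}$. There, $\kappa$ is about $1.0004$, $1.036$ and $4.59$, and Lemma \ref{lemma-svd} guarantees about $99.96\%$, $96.5\%$ and $21.8\%$ of the optimal decrease.

Without regularization, the problem is NP-hard at rank one (\cite{GG}). That proof uses zero weights or weights of polynomially growing ratio, and it concerns an inverse polynomial accuracy. Later hardness results (for instance, \cite{HMRW}, \cite{RSW}, \cite{CH}) also concern unregularized costs. The algorithms with global guarantees that we know of rely on structure in $W$ (\cite{RSW}, \cite{BWZ}, \cite{WY}), or they approach the optimum by increasing the rank (\cite{KEDGN}, \cite{AS}, \cite{BRW}). We know of no earlier result that determines which fractions can be attained efficiently at fixed $k$ and $\kappa$.

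\textbf{Outline and main results.}
Fix a rank $k\geq1$, a rational $\kappa>1$ and a fraction $\theta$ with $1/\kappa<\theta<1$. We prove that, on $n\times n$ matrices,
\begin{itemize}
\item under the Exponential Time Hypothesis (ETH), no algorithm attains the fraction $\theta$ on all instances in time $n^{\log n/(\log\log n)^c}$, where $c$ is an absolute constant (Theorem \ref{thm-lower}),
\item a deterministic algorithm attains it in time $n^{O(\log n)}$ (Theorem \ref{thm-upper}).
\end{itemize}
Thus, under ETH, Lemma \ref{lemma-svd} gives the best constant fraction that can be guaranteed in polynomial time. Up to $\log\log n$ factors in the exponent, improving it by a small constant costs as much as coming within any fixed relative error of the optimal decrease.

Section \ref{sec-lower} contains the lower bound. Its main tool comes from quantum proof systems. The subspace in Definition \ref{def-words} is the one behind the uniformity test of Chen and Drucker \cite{CD}. Natarajan and Zhang \cite{NZ} obtained a two-prover protocol of this kind, and with it a quasi-polynomial lower bound for optimizing Bell measurements over product states. Lemma \ref{lemma-words} is a version of their result in which both errors are as small as we please. We prove it directly, from an operator inequality and a count of complete bipartite subgraphs in the manner of Manurangsi \cite{Man}. Our contribution in this section is the passage to low-rank approximation with the exact threshold $1/\kappa$.

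Section \ref{sec-upper} contains the algorithm. Quasi-polynomial algorithms are known for related objectives that are bilinear in $xx^T$ and $yy^T$ (\cite{BCY}, \cite{BH}). For those objectives, nothing is lost by passing to positive semidefinite matrices of arbitrary rank. That argument does not apply here, because of the term $x^TBy$ in $\Gamma(xy^T)$. We describe an optimal solution by a short sequence of matrix multiplicative weights updates (\cite{AK}), as in the online learning of quantum states (\cite{ACHKN}). We add three tests that make the second eigenvalue small, which is enough for rounding. Rank-one constraints of a similar kind are handled by a different method in \cite{Gay}.

Section \ref{sec-factors} compares Problem \ref{prob} with the penalty on the factors that serves as the benchmark in \cite{XYW}. Appendices \ref{app-lower}, \ref{app-upper} and \ref{app-factors} contain the proofs for Sections \ref{sec-lower}, \ref{sec-upper} and \ref{sec-factors}. Throughout, inputs and outputs are rational, $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean or operator norm.

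\section{A Lower Bound for Problem \ref{prob}}\label{sec-lower}

\subsection{Background from Complexity Theory}

By the Sparsification Lemma (\cite{IPZ}), ETH is equivalent to the statement that no algorithm decides the satisfiability of 3-CNF formulas with $M$ clauses in time $2^{o(M)}$. Randomized ETH is the same statement for randomized algorithms with bounded error. We use the PCP Theorem in the following form.

\begin{theorem}[{\cite{Dinur}; see also \cite{AIM}}]\label{thm-pcp}
There are rational constants $\eta\in(0,1)$ and $c_0>0$, and a polynomial-time map with the following properties. For large $M$, it sends a 3-CNF formula with $M$ clauses to a 3-CNF formula $\phi$ with $N$ clauses, where $M\leq N\leq M(\log M)^{c_0}$. If the input is satisfiable, then so is $\phi$. Otherwise, every assignment violates at least $\eta N$ clauses of $\phi$.
\end{theorem}

In the second case, we call $\phi$ \emph{far from satisfiable}. By repeating literals, we assume that every clause of $\phi$ has exactly three.

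\subsection{The Hard Instances}

Fix $\phi$ and an integer $\Lambda$ with $1\leq\Lambda\leq N$, which will control the accuracy. Set
\[
h=\bigl\lceil\sqrt{N/\Lambda}\,\bigr\rceil\quad\text{and}\quad \ell=\lceil 36\Lambda h/\eta\rceil=\Theta(\sqrt{N\Lambda}).
\]

\begin{definition}\label{def-words}
A \emph{letter} is a pair $(i,a)\in\Sigma:=[N]\times[3]$, which names the $a$th literal of the $i$th clause. Two letters \emph{conflict} if they are distinct letters of the same clause, or if their literals are negations of each other. Two \emph{words} $\sigma,\tau\in\Sigma^\ell$ are \emph{compatible}, written $\sigma\sim\tau$, if no letter of $\sigma$ conflicts with a letter of $\tau$.

Let $J_q$ be the $q\times q$ matrix of ones. On $\R^\Sigma=\R^N\otimes\R^3$, define
\[
E_0=\tfrac{1}{3N}J_{3N}\quad\text{and}\quad E_1=I_N\otimes\bigl(I_3-\tfrac13J_3\bigr).
\]
These are orthogonal projections with $E_0E_1=0$. Let $\Pi$ be the sum of $E_{b_1}\otimes\cdots\otimes E_{b_\ell}$ over all $b\in\{0,1\}^\ell$ with at least $\ell/6$ zeros. It is an orthogonal projection on $\R^{\Sigma^\ell}$.
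\end{definition}

The squared coordinates of a unit vector in $\R^{\Sigma^\ell}$ form a probability distribution on words. For a vector in the range of $\Pi$, a word drawn from this distribution is very unlikely to avoid any given large set of clauses. This leads to the following lemma.

\begin{lemma}\label{lemma-words}\
\begin{enumerate}
\item If $\phi$ is satisfiable, then there is a unit vector $u$ such that $\|\Pi u\|^2\geq1-2^{-\Lambda}$ and $\sigma\sim\tau$ whenever $u_\sigma u_\tau\neq0$.
\item If $\phi$ is far from satisfiable, then all $u$ and $v$ in the range of $\Pi$ satisfy
\[
\sum_{\sigma\sim\tau}u_\sigma^2v_\tau^2\leq2^{-\Lambda}\|u\|^2\|v\|^2 .
\]
\end{enumerate}
\end{lemma}

We use copies of $\Pi$ as the data and encode the conflicts in the observed positions.

\begin{definition}\label{def-instance}
Fix $k\geq1$ and a rational $\kappa>1$, and set $K=k2^\Lambda$. Index the rows and the columns by $\Sigma^\ell\times[K]$, so that $m=n=K(3N)^\ell$. The position $((\sigma,e),(\tau,f))$ is missing if $\sigma\sim\tau$ and $e\neq f$, and it is observed otherwise. The weights are binary, and
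\[
A=\Pi\otimes I_K,\qquad \lambda=\frac{1}{(\kappa-1)|\Delta|}.
\]
\end{definition}

A word that repeats a single letter is compatible with itself. So some positions are missing, and the ratio of the regularized weights is exactly $\kappa$. All non-zero entries of $A$ are observed.

\begin{proposition}\label{prop-gap}
For the instance in Definition \ref{def-instance}, set $\gamma=(\kappa-1)/|\Delta|$.
\begin{enumerate}
\item If $\phi$ is satisfiable, then $\Gamma_k\geq\gamma k\bigl(1-(\kappa+1)2^{-\Lambda}\bigr)$.
\item If $\phi$ is far from satisfiable, then $\Gamma_r\leq\gamma\bigl(r/\kappa+r^22^{-\Lambda}\bigr)$ for every $r\geq1$.
\end{enumerate}
\end{proposition}

\subsection{A Hardness Theorem}

The theorem below also covers algorithms that may return a matrix of larger rank $r$. Problem \ref{prob} is the case $r=k$.

\begin{theorem}\label{thm-lower}
There is an absolute constant $c$ with the following property. Assume ETH, and fix integers $r\geq k\geq1$ and a rational $\kappa>1$. Consider algorithms that, on every $n\times n$ instance with binary weights and ratio $\kappa$, return a matrix $P$ satisfying
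\begin{equation}\label{eq-goal}
\rank P\leq r\quad\text{and}\quad\Gamma(P)\geq\Bigl(\frac{r}{k\kappa}+\ve\Bigr)\Gamma_k .
\end{equation}
Then:
\begin{enumerate}
\item for fixed $\ve>0$, no such algorithm runs in time $n^{O(\log n/(\log\log n)^c)}$,
\item for $\ve=n^{-1/(\log\log n)^c}$, no such algorithm runs in polynomial time.
\end{enumerate}
Both statements hold even if only large $n$ and entries of $O(\log n)$ bits are considered. Under randomized ETH, they hold for randomized algorithms that succeed with probability at least $2/3$.
\end{theorem}

\begin{corollary}\label{cor-sgd}
Assume randomized ETH, and fix $k\geq1$, a rational $\kappa>1$ and $\theta\in(1/\kappa,1)$.
\begin{enumerate}
\item No polynomial-time implementation of the stochastic gradient descent or the line search of \cite{XYW} attains the fraction $\theta$ with probability at least $2/3$ on all instances of rank $k$ and ratio $\kappa$. This holds for any initialization, step sizes and restarts.
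\item If a polynomial-time algorithm attains the fraction $\theta$ on all these instances by using a fixed larger rank $r$, then $r\geq\theta\kappa k$.
\end{enumerate}
\end{corollary}

Greedy rank-one updates attain the fraction $\theta$ with rank $O(\kappa k\log\frac{1}{1-\theta})$ (\cite{KEDGN}, \cite{AS}). By part (2), the factor $\kappa k$ in this bound is necessary under randomized ETH.

The next example needs no complexity assumption. It shows that the descent can fail to improve on Lemma \ref{lemma-svd} even with unlimited time.

\begin{example}
Let $k=1$, $n\geq3$ and $A=\diag(1+\frac1n,1,\dots,1)$. Observe the diagonal, the first row and the first column, with binary weights. Let $\lambda=\mu/|\Delta|$, where $\mu=1/(\kappa-1)$. The leading singular vectors of $B$ are $U=V=e_1$.

At any point $(e_1,x,e_1)$, the sampled gradients in \cite[Corollary 3.10]{XYW} have zero $U$- and $V$-components. Indeed, the residual vanishes at the observed positions off the diagonal. At $(i,i)$ with $i>1$, the $i$th coordinates of $U$ and $V$ vanish. At $(1,1)$, the Euclidean gradients are normal to the spheres.

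So, from this start, all iterates of \cite[Algorithm 3.13]{XYW} represent multiples of $e_1e_1^T$, and $|\Delta|\,\Gamma\leq(1+\frac1n)^2/(1+\mu)$ at each of them. A suitable matrix that is constant on the last $n-1$ rows and columns, and zero elsewhere, has $|\Delta|\,\Gamma=1/(\mu+\frac{1}{n-1})$. The quotient of these two values tends to $1/\kappa$ as $n\to\infty$.
\end{example}

\begin{remark}
Theorem \ref{thm-lower} concerns the decrease of the cost. In our instances this decrease is much smaller than $F(0)$, and we claim no hardness for approximating $F_*$ within a constant factor. For binary weights with missing entries, minimizing entry by entry gives $F_*\geq F(0)/\kappa$. So, when $\kappa$ is close to $1$, the quotient $F(P)/F_*$ hardly separates an optimal solution from the zero matrix.
\end{remark}

\section{A Quasi-polynomial Algorithm for Problem \ref{prob}}\label{sec-upper}

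In this section the weights are arbitrary. If $B=0$, then $P=0$ is optimal, so we assume that $B\neq0$. Set
\[
d=(m+n)k\quad\text{and}\quad\omega_{i,j}=(w_{i,j}+\lambda)/\beta\in(0,1].
\]
We write $z\in\R^d$ as $(x_1,\dots,x_m,y_1,\dots,y_n)$ with $x_i,y_j\in\R^k$, and define $P(z)=[x_i^Ty_j]$. This matrix has rank at most $k$. A \emph{density matrix} is a positive semidefinite matrix of trace $1$.

\begin{definition}\label{def-tests}
For a symmetric $L\in\R^{d\times d}$, let $\rho_L=e^L/\Tr e^L$. Let $\nu_1\geq\dots\geq\nu_d$ be its eigenvalues, and fix corresponding orthonormal eigenvectors $q_1,\dots,q_d$. The set $\mathcal{T}(L)$ of \emph{tests} consists of:
\begin{enumerate}
\item the matrix $T_0=\dfrac{1}{2s}\begin{bmatrix}0&B\\B^T&0\end{bmatrix}\otimes I_k$,
\item the matrices $D\otimes\frac12(e_ae_b^T+e_be_a^T)$, where $a,b\in[k]$ and $D$ is one of the $(m+n)\times(m+n)$ matrices
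\[
\diag(0,\dots,0,\omega_{i,1},\dots,\omega_{i,n}),\quad i\in[m],\qquad \diag(\omega_{1,j},\dots,\omega_{m,j},0,\dots,0),\quad j\in[n],
\]
\item the matrices $q_1q_1^T$, $q_2q_2^T$ and $\frac12(q_1q_2^T+q_2q_1^T)$.
\end{enumerate}
We say that $L$ \emph{$\delta$-matches} a unit vector $z$ if $|\langle T,zz^T-\rho_L\rangle|\leq\delta$ for every $T\in\mathcal{T}(L)$.
\end{definition}

There are at most $dk+4$ tests, each of norm at most $1$. The tests in (1) and (2) control the two terms of Equation \eqref{eq-Gamma}, and those in (3) control $\nu_2$.

Fix a list $\Xi$ of at most $(2d)^4$ vectors in $\{\pm1\}^d$ such that the coordinates of a uniformly chosen member are unbiased and $4$-wise independent. To obtain one, evaluate each polynomial of degree at most $3$ over the field of order $2^{\lceil\log_2d\rceil}$ at $d$ fixed distinct points, and keep one bit of each value.

\begin{algorithm}[A Tree Search for Problem \ref{prob}]\label{alg}\

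\noindent\rule{\textwidth}{1pt}

\textbf{Input:} An instance of Problem \ref{prob} and an accuracy $\ve\in(0,1)$.

\textbf{Output:} A matrix of rank at most $k$.
\begin{itemize}
\item Set $\delta=\ve^2/(625k^3\kappa^4)$ and $\mathcal{L}_0=\{0\}$. All other sets $\mathcal{L}_t$ start empty.
\item \emph{for $t=0,1,\dots,\lceil8\delta^{-2}\ln d\rceil$ and each $L\in\mathcal{L}_t$ do}
\begin{enumerate}
\item For each $\xi\in\Xi$, form $z=\sum_l\xi_l\sqrt{\nu_l}\,q_l$. Record the scalar multiple of $P(z)$ that maximizes $\Gamma$.
\item For each $T\in\mathcal{T}(L)$, round $T$ to a rational symmetric matrix $\tilde T$ with $\|\tilde T\|\leq1$ and $\|\tilde T-T\|\leq\delta/8$. Put $L+\frac\delta2\tilde T$ and $L-\frac\delta2\tilde T$ into $\mathcal{L}_{t+1}$.
\end{enumerate}
\item \emph{end for}
\item Return the recorded matrix with the largest value of $\Gamma$.
\end{itemize}
\noindent\rule{\textwidth}{1pt}
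\end{algorithm}

\begin{theorem}\label{thm-upper}
On every instance of Problem \ref{prob}, Algorithm \ref{alg} returns a matrix $P$ with $\rank P\leq k$ and $\Gamma(P)\geq(1-\ve)\Gamma_k$. It can be implemented deterministically in time
\[
(m+n)^{O(k^6\kappa^8\ve^{-4}\log(m+n))}
\]
times a polynomial in the length of the input.
\end{theorem}

We have not optimized the dependence on $k$, $\kappa$ and $\ve$, and the algorithm is not meant for practical use. It shows that Theorem \ref{thm-lower}(1) is nearly tight for $r=k$ and $1/\kappa+\ve<1$. It also shows that this case cannot be strengthened to NP-hardness unless NP has quasi-polynomial time algorithms.

\begin{remark}
Both theorems also hold for the unregularized problem with positive weights in \cite[Appendix E]{XYW}, with $\kappa=\max w_{i,j}/\min w_{i,j}$ and with two-valued weights in place of binary ones. The proof of Theorem \ref{thm-upper} only uses that $\lambda+\min w_{i,j}>0$. For Theorem \ref{thm-lower}, note that $F$ differs by a constant from the unregularized cost with weights $w_{i,j}+\lambda$ and data $w_{i,j}a_{i,j}/(w_{i,j}+\lambda)$. Rescaling these weights to have sum $1$ does not change any fraction.
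\end{remark}

\section{Comparison with the Penalty on the Factors}\label{sec-factors}

The benchmark in \cite[Problem 4.1]{XYW} penalizes the two factors separately. At rank one, its cost is
\[
H(x,y)=\sum_{i,j}w_{i,j}(a_{i,j}-x_iy_j)^2+\lambda(\|x\|^2+\|y\|^2).
\]
The theorem of Motzkin and Straus \cite{MS} lets us compare the two penalties on the same instances.

\begin{proposition}\label{prop-factors}
Fix a rational $\mu\geq0$. Take a graph on $[n]$ with independence number $\alpha$. Observe the diagonal and both positions of each edge, with binary weights. Let $A=(1+\mu)I_n$ and $\lambda=\mu/|\Delta|$. Then
\[
|\Delta|\,\Gamma_1=\frac{(1+\mu)^2}{\mu+1/\alpha}\qquad\text{and}\qquad|\Delta|\max_{x,y}\bigl(H(0,0)-H(x,y)\bigr)=\alpha .
\]
Consequently, for $k=1$, binary weights and $\lambda|\Delta|=\mu$:
\begin{enumerate}
\item computing $\Gamma_1$ exactly is NP-hard,
\item for every fixed $\ve\in(0,1)$, attaining the fraction $n^{-1+\ve}$ of the optimal decrease of $H$ is NP-hard.
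\end{enumerate}
\end{proposition}

So, at rank one and for fixed $\lambda|\Delta|>0$, the penalty chosen in \cite{XYW} has a computational advantage over its benchmark. It admits a constant fraction in polynomial time and every constant fraction below $1$ in quasi-polynomial time. The benchmark admits neither unless NP has quasi-polynomial time algorithms.

\appendix

\section{Proofs of the Results in Section \ref{sec-lower}}\label{app-lower}

We say that a word \emph{avoids} a set $S\subset[N]$ if none of its letters belongs to a clause in $S$.

\begin{lemma}\label{lemma-spread}
Let $S\subset[N]$ satisfy $|S|\geq\eta N/2$, and let $u$ be a unit vector in the range of $\Pi$. Then
\[
\sum_{\sigma\text{ avoids }S}u_\sigma^2\leq e^{-3\Lambda h}.
\]
\end{lemma}

\begin{proof}
Let $E=E_0+E_1$, and let $D$ be the coordinate projection of $\R^\Sigma$ onto the letters of the clauses outside $S$. Take $\psi$ in the range of $E$. On the three letters of any clause, $E_0\psi$ is constant and $E_1\psi$ has sum zero, so these two restrictions are orthogonal. Hence the restriction of $\psi$ to each clause has squared norm at least $\|E_0\psi\|^2/N$. It follows that $\|D\psi\|^2\leq\|\psi\|^2-\frac\eta2\|E_0\psi\|^2$. In the semidefinite order, this says that
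\[
0\preceq EDE\preceq\bigl(1-\tfrac\eta2\bigr)E_0+E_1 .
\]
Tensor powers preserve this order on positive semidefinite matrices. The $\ell$th tensor power of the right-hand side acts on the range of $E_{b_1}\otimes\cdots\otimes E_{b_\ell}$ as multiplication by $(1-\eta/2)^j$, where $j$ is the number of zeros of $b$. Since $E^{\otimes\ell}u=u$, and only terms with $j\geq\ell/6$ occur in $\Pi$, we get
\[
\sum_{\sigma\text{ avoids }S}u_\sigma^2=u^TD^{\otimes\ell}u=u^T(EDE)^{\otimes\ell}u\leq\bigl(1-\tfrac\eta2\bigr)^{\ell/6}\leq e^{-\eta\ell/12}\leq e^{-3\Lambda h}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma-words}]
(1) Fix a satisfying assignment, and choose a true literal $a(i)$ in each clause $i$. Let
\[
\psi=N^{-1/2}\sum_{i=1}^Ne_{(i,a(i))}\quad\text{and}\quad u=\psi^{\otimes\ell}.
\]
No two of the letters $(i,a(i))$ conflict, so all pairs of words in the support of $u$ are compatible. The vectors $(I_N\otimes\frac13J_3)\psi$ and $E_0\psi$ both have all coordinates equal to $1/(3\sqrt N)$. Therefore $\psi=E_0\psi+E_1\psi$, with $\|E_0\psi\|^2=1/3$ and $\|E_1\psi\|^2=2/3$. So $\|\Pi u\|^2$ is the probability that a binomial variable with parameters $\ell$ and $1/3$ is at least $\ell/6$. By Hoeffding's Inequality, this is at least $1-e^{-\ell/18}\geq1-2^{-\Lambda}$.

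(2) We may assume that $\|u\|=\|v\|=1$. Draw words $\sigma_1,\dots,\sigma_h$ with probabilities $u_\sigma^2$ and words $\tau_1,\dots,\tau_h$ with probabilities $v_\tau^2$, all independently. The sum to be bounded is $p=\Pr[\sigma_1\sim\tau_1]$. Let $\mathcal{C}$ be the event that $\sigma_a\sim\tau_b$ for all $a,b\in[h]$. Condition first on all the $\sigma_a$, and then on $\tau_1$. Two applications of Jensen's Inequality give
\begin{equation}\label{eq-biclique}
\Pr[\mathcal{C}]\geq\Pr[\sigma_a\sim\tau_1\text{ for all }a]^h\geq p^{h^2}.
\end{equation}

Suppose that $\mathcal{C}$ occurs. Let $I$ be the set of clauses that appear both in some $\sigma_a$ and in some $\tau_b$. Distinct letters of one clause conflict, so each clause in $I$ is represented on both sides by one and the same letter. No two of these letters have opposite literals, since we can read one of them in some $\sigma_a$ and the other in some $\tau_b$. So one assignment satisfies all clauses in $I$, and $|I|\leq(1-\eta)N$.

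Every clause outside $I$ is avoided by all the $\sigma_a$ or by all the $\tau_b$. Hence there is a set $S$ with $|S|\geq\eta N/2$ that is avoided by all $h$ words on one side. Apply Lemma \ref{lemma-spread} and take a union bound over $S$ and the two sides. Since $N\leq\Lambda h^2$, we obtain
\[
\Pr[\mathcal{C}]\leq2^{N+1}e^{-3\Lambda h^2}\leq e^{2\Lambda h^2}e^{-3\Lambda h^2}=e^{-\Lambda h^2}.
\]
Together with Inequality \eqref{eq-biclique}, this gives $p\leq e^{-\Lambda}\leq2^{-\Lambda}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-gap}]
Let $\mu=1/(\kappa-1)$. Write $P_\Delta$ and $P_{\Delta^c}$ for the restrictions of a matrix $P$ to the observed and the missing positions. Since $A$ vanishes outside $\Delta$, Equation \eqref{eq-Gamma} becomes
\begin{equation}\label{eq-scaled}
|\Delta|\,\Gamma(P)=2\langle A,P\rangle-\|P_\Delta\|_F^2-\mu\|P\|_F^2 .
\end{equation}

(1) Take $u$ from Lemma \ref{lemma-words}(1). The matrix $C=I_k\otimes2^{-\Lambda}J_{2^\Lambda}$ is an orthogonal projection of rank $k$ on $\R^K$. Let $P=\mu^{-1}uu^T\otimes C$, which has rank $k$. Then
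\[
\langle A,P\rangle=k\|\Pi u\|^2/\mu\quad\text{and}\quad\|P\|_F^2=k/\mu^2 .
\]
The non-zero entries of $P$ lie at positions $((\sigma,e),(\tau,f))$ with $\sigma\sim\tau$, and these are observed only when $e=f$. So $\|P_\Delta\|_F^2=\mu^{-2}\sum_eC_{e,e}^2=k2^{-\Lambda}/\mu^2$. By Equation \eqref{eq-scaled},
\[
|\Delta|\,\Gamma(P)\geq\frac k\mu\Bigl(2(1-2^{-\Lambda})-(\kappa-1)2^{-\Lambda}-1\Bigr)=(\kappa-1)k\bigl(1-(\kappa+1)2^{-\Lambda}\bigr).
\]

(2) A unit vector $u$ in the range of $A$ consists of $K$ vectors $u^1,\dots,u^K$ in the range of $\Pi$. So, by Lemma \ref{lemma-words}(2), any two unit vectors $u$ and $v$ in the range of $A$ satisfy
\begin{equation}\label{eq-missing}
\|(uv^T)_{\Delta^c}\|_F^2\leq\sum_{e,f}2^{-\Lambda}\|u^e\|^2\|v^f\|^2=2^{-\Lambda}.
\end{equation}

Now let $\rank P\leq r$. Write the SVD of $APA$ as $\sum_ls_lu_lv_l^T$, with at most $r$ terms and with all $s_l>0$. The vectors $u_l$ and $v_l$ lie in the range of the projection $A$. Set $R=\sum_lu_lv_l^T$. Then $ARA=R$ and $\|R\|_F^2\leq r$. By Inequality \eqref{eq-missing} and the triangle inequality, $\|R_{\Delta^c}\|_F^2\leq r^22^{-\Lambda}$. Moreover,
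\[
\langle A,P\rangle=\Tr(APA)\leq\sum_ls_l=\langle R,APA\rangle=\langle R,P\rangle .
\]
Substitute this into Equation \eqref{eq-scaled} and maximize over each entry of $P$ separately. We get
\begin{align*}
|\Delta|\,\Gamma(P)&\leq2\langle R,P\rangle-(1+\mu)\|P_\Delta\|_F^2-\mu\|P_{\Delta^c}\|_F^2\\
&\leq\frac{\|R_\Delta\|_F^2}{1+\mu}+\frac{\|R_{\Delta^c}\|_F^2}{\mu}\leq(\kappa-1)\Bigl(\frac r\kappa+r^22^{-\Lambda}\Bigr).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Let $c=c_0+4$. We may assume that $\ve\leq1$. Given a formula with $M$ clauses, apply Theorem \ref{thm-pcp} and build the instance of Definition \ref{def-instance}, with $\Lambda$ chosen below. Its size satisfies
\begin{equation}\label{eq-size}
\log n=\Theta\bigl(\sqrt{N\Lambda}\,\log N\bigr).
\end{equation}
The entries of $A$ are multiples of $(3N)^{-\ell}$ in $[-1,1]$. So all numbers in the instance have $O(\log n)$ bits, and the instance can be built in time $n^{O(1)}$.

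Run an algorithm satisfying Condition \eqref{eq-goal}, and accept if its output has rank at most $r$ and $\Gamma(P)>\gamma(r/\kappa+r^22^{-\Lambda})$. By Proposition \ref{prop-gap}, an unsatisfiable formula is never accepted. For a satisfiable formula,
\[
\Gamma(P)\geq\gamma\Bigl(\frac r\kappa+k\ve\Bigr)\bigl(1-(\kappa+1)2^{-\Lambda}\bigr).
\]
So the procedure decides satisfiability as soon as $2^\Lambda\geq C_1/\ve$, where $C_1$ depends only on $k$, $r$ and $\kappa$. To bound its running time, we use that $N\leq M(\log N)^{c_0}$.

For (1), take $\Lambda$ to be a sufficiently large constant. By Equation \eqref{eq-size}, $\log n=\Theta(\sqrt N\log N)$ and $\log\log n=\Theta(\log N)$. The logarithm of the total running time is
\[
O\Bigl(\frac{(\log n)^2}{(\log\log n)^c}\Bigr)=O\Bigl(\frac{N}{(\log N)^{c_0+2}}\Bigr)=o(M).
\]

For (2), take $\Lambda=\lceil N/(\log N)^{2c_0+4}\rceil$. Then $\log n=\Theta(N/(\log N)^{c_0+1})=o(M)$, so the total running time is $2^{o(M)}$. Also, $\log(1/\ve)=\Theta(N/(\log N)^{2c_0+5})=o(\Lambda)$, so $2^\Lambda\geq C_1/\ve$ for large $M$.

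In both cases we contradict ETH. The reduction is deterministic, so the same argument applies to randomized algorithms under randomized ETH.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-sgd}]
For (1), apply Theorem \ref{thm-lower}(1) with $r=k$ and $\ve=\theta-1/\kappa$. For (2), suppose that $r<\theta\kappa k$, and apply it with $\ve=\theta-r/(k\kappa)$.
\end{proof}

\section{Proofs of the Results in Section \ref{sec-upper}}\label{app-upper}

We first show that the search matches every unit vector. We then show that rounding a matching matrix loses little.

\begin{lemma}\label{lemma-match}
For every unit vector $z_*\in\R^d$, Algorithm \ref{alg} processes a matrix $L$ that $\delta$-matches $z_*$.
\end{lemma}

\begin{proof}
Define $\Phi(L)=\ln\Tr e^L-z_*^TLz_*$. Then $\Phi(0)=\ln d$. Also, $\Phi\geq0$, because $\ln\Tr e^L$ is at least the largest eigenvalue of $L$.

Suppose that $L\in\mathcal{L}_t$ does not $\delta$-match $z_*$, and let $T$ be a violated test. The trace norm of $z_*z_*^T-\rho_L$ is at most $2$. So one of the matrices $T'=\pm\tilde T$ satisfies $\langle T',z_*z_*^T-\rho_L\rangle>3\delta/4$. We use the Golden-Thompson Inequality $\Tr e^{X+Y}\leq\Tr(e^Xe^Y)$ for symmetric $X$ and $Y$, and the bound $e^x\leq1+x+x^2$ for $|x|\leq1$. They give
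\[
\Tr e^{L+\frac\delta2T'}\leq\Bigl(1+\frac\delta2\langle T',\rho_L\rangle+\frac{\delta^2}{4}\Bigr)\Tr e^L .
\]
Therefore the matrix $L+\frac\delta2T'\in\mathcal{L}_{t+1}$ satisfies
\[
\Phi\bigl(L+\tfrac\delta2T'\bigr)\leq\Phi(L)-\frac\delta2\langle T',z_*z_*^T-\rho_L\rangle+\frac{\delta^2}{4}<\Phi(L)-\frac{\delta^2}{8}.
\]
Starting from $L=0$, this step can be repeated at most $8\delta^{-2}\ln d$ times.
\end{proof}

For a symmetric $d\times d$ matrix $X$, denote by $X_{[i]}$ and $X^{[j]}$ the $k\times k$ diagonal blocks belonging to $x_i$ and $y_j$. Define the bilinear form
\[
Q(X,Y)=\sum_{i,j}\omega_{i,j}\langle X_{[i]},Y^{[j]}\rangle .
\]
Then $Q(zz^T,zz^T)=\sum_{i,j}\omega_{i,j}(x_i^Ty_j)^2$ and $z^TT_0z=\langle B,P(z)\rangle/s$. So, for every real $\zeta$,
\begin{equation}\label{eq-lift}
\Gamma\Bigl(\frac{s\zeta}{\beta}P(z)\Bigr)=\frac{s^2}{\beta}\,g_\zeta(z),\quad\text{where }g_\zeta(z)=2\zeta\,z^TT_0z-\zeta^2Q(zz^T,zz^T).
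\end{equation}

\begin{lemma}\label{lemma-consequences}
If $L$ $\delta$-matches a unit vector $z_*$, then $|Q(\rho_L,\rho_L)-Q(z_*z_*^T,z_*z_*^T)|\leq2k\delta$ and $\nu_2\leq2\delta$.
\end{lemma}

\begin{proof}
Let $X=\rho_L-z_*z_*^T$. The difference to be bounded is $Q(\rho_L,X)+Q(X,z_*z_*^T)$. By the tests of type (2), the entries of each matrix $\sum_j\omega_{i,j}X^{[j]}$ are at most $\delta$ in absolute value. So its norm is at most $k\delta$. The blocks $(\rho_L)_{[i]}$ are positive semidefinite with total trace at most $1$. Hence $|Q(\rho_L,X)|\leq k\delta$. The same argument with rows and columns exchanged gives $|Q(X,z_*z_*^T)|\leq k\delta$.

By the tests of type (3), both $(q_1^Tz_*)^2$ and $(q_2^Tz_*)^2$ are at least $\nu_2-\delta$. The smaller of these is at most $|(q_1^Tz_*)(q_2^Tz_*)|$, which is at most $\delta$ because $q_1^T\rho_Lq_2=0$. Thus $\nu_2\leq2\delta$.
\end{proof}

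\begin{lemma}\label{lemma-round}
Let $\rho=\sum_l\nu_lq_lq_l^T$ be a density matrix, where $\nu_1\geq\dots\geq\nu_d$ and the $q_l$ are orthonormal. Let $z=\sum_l\xi_l\sqrt{\nu_l}\,q_l$, with $\xi$ chosen uniformly from $\Xi$. Then $\mathbb{E}\,zz^T=\rho$ and
\[
|\mathbb{E}\,Q(zz^T,zz^T)-Q(\rho,\rho)|\leq2\sqrt{k\nu_2}.
\]
\end{lemma}

\begin{proof}
Let $z_l=\sqrt{\nu_l}\,q_l$, with blocks $x_{l,i}$ and $y_{l,j}$, and let $S_{l,p}=z_lz_p^T+z_pz_l^T$. Then $zz^T=\rho+\sum_{l<p}\xi_l\xi_pS_{l,p}$. By $4$-wise independence, $\mathbb{E}\,zz^T=\rho$ and
\[
\mathbb{E}\,Q(zz^T,zz^T)=Q(\rho,\rho)+\sum_{l<p}Q(S_{l,p},S_{l,p}).
\]
A direct expansion shows that
\[
\bigl\langle(S_{l,p})_{[i]},(S_{l,p})^{[j]}\bigr\rangle=2(x_{l,i}^Ty_{l,j})(x_{p,i}^Ty_{p,j})+2(x_{l,i}^Ty_{p,j})(x_{p,i}^Ty_{l,j}).
\]
Fix $l$, and set $R_{i,j}=\sum_{p>l}x_{p,i}y_{p,j}^T$. The sum of the last expression over $p>l$ is
\[
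2(x_{l,i}^Ty_{l,j})\Tr R_{i,j}+2y_{l,j}^TR_{i,j}x_{l,i}.
\]
Its absolute value is at most $4\sqrt k\,\|x_{l,i}\|\|y_{l,j}\|\|R_{i,j}\|_F$. The matrices $R_{i,j}$ are disjoint blocks of $\sum_{p>l}z_pz_p^T$, so
\[
\sum_{i,j}\|R_{i,j}\|_F^2\leq\sum_{p\geq2}\nu_p^2\leq\nu_2 .
\]
Also, $\sum_{i,j}\|x_{l,i}\|^2\|y_{l,j}\|^2\leq\nu_l^2/4$, because $\sum_i\|x_{l,i}\|^2+\sum_j\|y_{l,j}\|^2=\nu_l$. Since $0<\omega_{i,j}\leq1$, the Cauchy-Schwarz Inequality gives
\[
\Bigl|\sum_{p>l}Q(S_{l,p},S_{l,p})\Bigr|\leq2\nu_l\sqrt{k\nu_2}.
\]
Summing over $l$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Let $P_*$ be an optimal solution. It is non-zero by Lemma \ref{lemma-svd}. Since it is optimal among its own multiples,
\[
\frac\beta\kappa\|P_*\|_F^2\leq\sum_{i,j}(w_{i,j}+\lambda)(P_*)_{i,j}^2=\langle B,P_*\rangle\leq s\|P_*\|_F .
\]
So $\|P_*\|_F\leq\kappa s/\beta$. Write the SVD of $P_*$ as $UDV^T$, where $D$ is a non-negative diagonal $k\times k$ matrix. The rows of $UD^{1/2}$ and $VD^{1/2}$, divided by $\sqrt{2\Tr D}$, form a unit vector $z_*\in\R^d$. We have $P_*=\frac{s\zeta}{\beta}P(z_*)$, where
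\[
0<\zeta=\frac{2\beta\Tr D}{s}\leq\frac{2\beta\sqrt k\,\|P_*\|_F}{s}\leq2\sqrt k\,\kappa .
\]

By Lemma \ref{lemma-match}, the algorithm processes a matrix $L$ that $\delta$-matches $z_*$. Let $z$ be the vector formed from $L$ and a uniformly chosen $\xi\in\Xi$. By the test $T_0$ and Lemmas \ref{lemma-consequences} and \ref{lemma-round}, and since $k\delta\leq1$,
\[
g_\zeta(z_*)-\mathbb{E}\,g_\zeta(z)\leq2\zeta\delta+\zeta^2\bigl(2k\delta+2\sqrt{2k\delta}\bigr)\leq24k\kappa^2\sqrt{k\delta}=\tfrac{24}{25}\ve .
\]
So some $\xi\in\Xi$ gives $g_\zeta(z)\geq g_\zeta(z_*)-\frac{24}{25}\ve$. By Equation \eqref{eq-lift}, the matrix $P$ recorded for this $\xi$ satisfies $\Gamma(P)\geq\Gamma_k-\frac{24}{25}\ve s^2/\beta$. Finally, $s^2/\beta\leq\Gamma_k$ by Lemma \ref{lemma-svd}. This proves the guarantee, with $\ve/25$ to spare.

Each processed matrix has at most $2(dk+4)$ successors. So $d^{O(\delta^{-2}\log d)}$ matrices are processed, and $d\leq(m+n)^2$. This is the bound in the theorem.

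It remains to account for finite precision. Round all tests to a common denominator of order $d/\delta$. Then every $L$ is a rational matrix whose entries have $O(\log(d/\delta))$ bits. The eigenvalues and an orthonormal eigenbasis of a rational symmetric matrix can be approximated in time polynomial in its length and in the number of bits requested. Step (2) only needs such approximations, for $L$ and, to compute $s$, for $B^TB$. In Step (1), we replace $z$ by a rational vector within a small constant times $\ve/(k\kappa^2)$. The function $g_\zeta$ has Lipschitz constant $O(k\kappa^2)$ on the ball of radius $2$, so this costs at most the spare $\ve/25$. The matrix $P(z)$ still has rank at most $k$, and its best multiple can be computed exactly from Equation \eqref{eq-Gamma}.
\end{proof}

\section{Proof of the Result in Section \ref{sec-factors}}\label{app-factors}

\begin{proof}[Proof of Proposition \ref{prop-factors}]
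For $x,y\in\R^n$, let $z_i=|x_iy_i|$ and $S=\sum_iz_i$. The Motzkin-Straus Theorem (\cite{MS}) states that $\sum_{(i,j)\in\Delta}z_iz_j\geq S^2/\alpha$ for every non-negative vector $z$ with sum $S$. The set $\Delta$ is symmetric, and $x_i^2y_j^2+x_j^2y_i^2\geq2z_iz_j$. Therefore
\[
\sum_{(i,j)\in\Delta}x_i^2y_j^2\geq S^2/\alpha .
\]
We also have $x^Ty\leq S$, $\|x\|^2\|y\|^2\geq S^2$ and $\|x\|^2+\|y\|^2\geq2S$. All four inequalities are equalities when $x=y$ is a multiple of the indicator vector of a maximum independent set. It follows that
\begin{align*}
|\Delta|\,\Gamma_1&=\max_{S\geq0}\bigl(2(1+\mu)S-S^2/\alpha-\mu S^2\bigr)=\frac{(1+\mu)^2}{\mu+1/\alpha},\\
|\Delta|\max_{x,y}\bigl(H(0,0)-H(x,y)\bigr)&=\max_{S\geq0}\bigl(2(1+\mu)S-S^2/\alpha-2\mu S\bigr)=\alpha .
\end{align*}
The first value determines $\alpha$, which proves (1). A pair $(x,y)$ that attains the fraction $n^{-1+\ve}$ of the second value determines $\alpha$ within the factor $n^{1-\ve}$. That task is NP-hard for every fixed $\ve\in(0,1)$ (\cite{Zuck}), which proves (2).
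\end{proof}

\end{document}
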